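# Streaming algorithms and the space advantage of one-layer QAOA on random XOR CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that one layer of the Quantum Approximate Optimization Algorithm (QAOA) has an unconditional memory advantage over classical algorithms for finding assignments to random XOR constraints. On $n$ variables and $m=\Theta(\alpha n)$ clauses, it uses $n$ qubits and reads each clause once. We measure performance by the expected gain over a random assignment, and take $\alpha$ to be at least a large constant.

On random Max-$k$XOR with fixed $k\ge10^6$ and $\alpha\le n$, streamed in random order, the standard QAOA beats every one-pass classical algorithm with $o(m/\log^2\alpha)$ bits by a constant factor. For any constants $d,R$ and any desired factor, we also give a random XOR problem with several constant arities, streamed by decreasing arity. For $\alpha\le n^{d-1}$, one layer with arity-dependent angles beats every $R$-pass classical algorithm with $o(m/\log^2\alpha)$ bits by that factor. At the top of this range, $O(m^{1/d})$ qubits outperform nearly $m$ bits. At large constant $\alpha$, the same circuit beats every classical local algorithm of radius $R$ by that factor.

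## 1 Introduction

The QAOA [FGG14] is a leading proposal for solving optimization problems on small quantum computers. Its history on constraint satisfaction problems (CSPs) follows a pattern. An analysis shows that it beats the known classical algorithms, and then a better classical algorithm is found [BMO+15, Has19, BM21].

Chen, Huang, and Marwaha [CHM23] explained this pattern for random CSPs with even predicates and large constant density. Assuming that the extended Parisi functional has a minimizer, they showed that classical message passing matches the QAOA up to a small logarithmic depth. Their algorithm, however, may revisit the instance as often as it needs. One layer of the QAOA looks at each clause once and keeps one qubit per variable.

We ask what happens when the classical algorithm must also live within a budget. We find that the QAOA then has a provable advantage on random CSPs. Our bounds cover *every* classical algorithm within the budget. They assume nothing about running time, stability, or computational hardness.

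### 1.1 Background

**Definition 1.1 (Random XOR instance).** Fix arities $2\le k_1<\dots<k_L$ and positive integers $\mu_1,\dots,\mu_L$. Given integers $n$ and $\alpha$, class $j$ consists of $\mu_j\alpha n$ independent clauses. Each is a uniform tuple $e=(i_1,\dots,i_{k_j})$ of distinct variables, with an independent uniform sign $J_e$. An assignment $x\in\{\pm1\}^n$ satisfies it if $J_ex_e=1$, where $x_e=\prod_\iota x_{i_\iota}$. The tuples form the *hypergraph*. Let $m$ be the number of clauses, and set

$$H(x)=\sum_eJ_ex_e,\qquad \mathrm{val}(x)=\frac{H(x)}{n\sqrt\alpha}.$$

An assignment satisfies $(m+H(x))/2$ clauses, so $\mathrm{val}$ is the normalized gain over a random assignment. The density $\alpha$ may depend on $n$. We use two models:

- *Random Max-$k$XOR* has one class, with arity $k$ and $\mu_1=1$.
- $\mathsf{XOR}_L$ has $L$ classes, with $k_j=2\cdot5^{3L+j-1}$ and $\mu_j=k_j$.

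**Definition 1.2 (One-layer QAOA).** Choose an angle $\beta$ and an angle $\gamma_j$ for each class. Write $\gamma_e=\gamma_j$ for $e$ in class $j$. The algorithm measures

$$e^{-\mathrm i\beta\sum_i\sigma^x_i}\prod_e e^{-\mathrm i\gamma_eJ_e\sigma^z_e}\,|+\rangle^{\otimes n}$$

in the computational basis.

With one class, this is the depth-one algorithm of [FGG14]. The clause gates commute, so each can be applied when its clause arrives, in any order. The algorithm uses one pass, $n$ qubits, $O(\log n)$ classical bits, and $O(m)$ gates.

**Definition 1.3 (Classical algorithms).** Both kinds of algorithm below have unlimited computation and know the entire hypergraph for free.

- An *$R$-pass algorithm with $S$ bits* reads the signs $R$ times in a prescribed order, keeping $S$ bits between signs. It also has free random bits. Its output is a function of its final memory state, the hypergraph, and those bits.
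- In a *local algorithm of radius $R$*, each variable has an independent random label. The output at $i$ depends on the labels within distance $R$ of $i$, and on the signs of clauses containing a variable within distance $R-1$ of $i$. Variables that share a clause are at distance one.

Expectations include the randomness of the instance. Logarithms are natural.

### 1.2 Statement of results

Our first result concerns the standard QAOA on a standard random CSP.

**Theorem 1.4.** *Fix $k\ge10^6$. There are $\delta,\alpha_0,n_0>0$ such that the following holds for random Max-$k$XOR whenever $n\ge n_0$ and $\alpha_0\le\alpha\le n$.*

*(a) One-layer QAOA achieves $\mathbb E\,\mathrm{val}\ge\sqrt{0.92\log(k/30)/k}$.*

*(b) If the clauses arrive in random order, every classical one-pass algorithm with at most $\delta m/\log^2\alpha$ bits has $\mathbb E\,\mathrm{val}\le\sqrt{0.555\log(30k)/k}$.*

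The first quantity exceeds the second for every $k\ge10^6$. As $k\to\infty$, their ratio tends to a limit above $1.28$. At $\alpha=n$, matching an $n$-qubit algorithm therefore takes $\Omega(n^2/\log^2n)$ classical bits.

With several arities, the gap in value, the exponent of the memory, and the number of classical passes can all be made as large as we like.

**Theorem 1.5.** *Fix integers $L,R\ge1$ and $d\ge2$. There are $\delta,\alpha_0,n_0>0$ such that the following holds for $\mathsf{XOR}_L$ whenever $n\ge n_0$ and $\alpha_0\le\alpha\le n^{d-1}$.*

*(a) One-layer QAOA, with arity-dependent angles, achieves $\mathbb E\,\mathrm{val}\ge L$.*

*(b) Suppose the clauses arrive by decreasing arity, in random order within each class. Then every classical $R$-pass algorithm with at most $\delta m/\log^2\alpha$ bits has*

$$\mathbb E\,\mathrm{val}\le100\cdot36^{2d}\,R\sqrt L.$$

For fixed $d$ and $R$, the ratio between (a) and (b) grows like $\sqrt L$. At $\alpha=n^{d-1}$, we obtain a separation between $n$ qubits and $\Omega(n^d/\log^2n)$ bits. The memory bounds in both theorems are optimal up to the factor $\log^2\alpha$, since $m$ bits suffice to store all signs and find the optimum.

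The same circuit also has an advantage in locality. Here the order of the clauses plays no role.

**Theorem 1.6.** *There is an absolute constant $C$ with the following property. For all $L,R$, there is $\alpha_0$ such that for every fixed $\alpha\ge\alpha_0$, classical local algorithms of radius $R$ on $\mathsf{XOR}_L$ satisfy*

$$\limsup_{n\to\infty}\mathbb E\,\mathrm{val}\le CR\sqrt L.$$

Thus no fixed classical radius matches one quantum layer on all of these problems, even up to a constant factor. This is consistent with [CHM23], where the classical radius is chosen after the problem.

These results concern memory and locality, and give no speedup in running time. The gates are noiseless, and we have not tried to make the arities small.

### 1.3 Proof overview

Section 2 computes the value of the QAOA. A single mixer angle can align the contributions of all $L$ classes. They share a budget for dephasing, but each still contributes a constant.

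For the classical bound, we follow the conditional mean of the output as the stream is read. Let $v$ be the average conditional variance of an output bit. A clause of arity $k$ is useful only in a narrow window:

1. If $kv\gg1$, the algorithm has not yet decided most of the clause's parity. To use the clause later, it would have to remember high-order correlations, which its memory cannot hold.
2. If $kv\ll1$, little freedom remains. The output has only about $nv\log(1/v)$ entropy with which to adapt to the signs.

Section 3 gives two tools, and Section 4 uses them to turn this picture into an inequality. Section 5 sums the inequality over the stream. For Max-$k$XOR, the sum has a smaller constant than the quantum value. For $\mathsf{XOR}_L$, both $k$ and $v$ decrease during a pass, so each pass crosses the useful window only once. Section 6 treats local algorithms, using a martingale indexed by radius.

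### 1.4 Related work

**QAOA and classical local algorithms.** Marwaha and Hadfield [MH21] derived the depth-one formula for Max-$k$XOR, which Section 2 adapts. They found numerically that the QAOA beats a classical threshold rule for $k>4$, and left open whether another rule could match it. The scale $\sqrt{\log k/k}$ appears in [AGL25]. Other comparisons at equal depth, such as [Has19, AKF+26], also concern particular classical algorithms. Our use of filtrations by radius follows [AMS21, CHM23], who use them to analyze specific message-passing rules.

**Quantum space advantage.** Exponential one-pass separations are known for estimating the optimal *value* of Max-DiCut [KPV23] and Max-$k$SAT [WY26]. They are also known for polynomial intersection problems, using decoded quantum interferometry [WuY26, BDJ26], and for learning tasks, using phase gates accumulated from a stream [ZZN+26]. Those gaps in memory are larger than ours. Our contribution is a separation for the QAOA itself, on unstructured random CSPs of constant arity, for the task of finding an assignment. We know of no earlier separation of this kind.

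Streaming lower bounds for CSPs, such as [FMW26], usually concern constant accuracy, where sampling $O(n)$ clauses suffices. At our accuracy of order $1/\sqrt\alpha$, this sampling saves nothing.

**Information-theoretic tools.** Lemma 3.2 is a consequence of the classical optimality conditions of rate-distortion theory [Ber71]. Related decompositions appear in [Aus17, EM21]. Lemma 3.1(ii) uses the multiscale form of Maurey's sampling argument, as in [Bou14, HR15]. Bounding an adaptive choice by its mutual information follows [XR17].

## 2 Performance of one layer

**Proposition 2.1.** *Fix $\beta,g_1,\dots,g_L$ and let $\gamma_j=g_j/\sqrt\alpha$. Put*

$$\rho=\exp\Big(-2\sum_j\mu_jk_jg_j^2\Big),\qquad V=2\sum_j\mu_jg_j\,\mathrm{Im}\,(\cos2\beta+\mathrm i\rho\sin2\beta)^{k_j}.$$

*The output $X$ of one-layer QAOA satisfies $\mathbb E(\mathrm{val}(X)-V)^2\to0$ as $\alpha,n\to\infty$, at any relative rate.*

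*Proof.* Conjugation by the mixer sends $\sigma^z_i$ to $\cos2\beta\,\sigma_i^z+\sin2\beta\,\sigma_i^y$. Expand the product over a clause $e$ of class $j$, and let $A\subseteq e$ be the set of $\sigma^y$ factors. In the state before the mixer, $\sigma^y_A\sigma^z_{e\setminus A}$ has expectation

$$\mathrm i^{|A|}\;\mathbb E_{y\in\{\pm1\}^n}\Big[y_e\prod_{f:\,|f\cap A|\text{ odd}}e^{-2\mathrm i\gamma_fJ_fy_f}\Big].$$

Multiply by $J_e$ and average over the signs. The sign $J_e$ contributes $-\mathrm i\sin2\gamma_j$ if $|A|$ is odd, and zero otherwise. Every other clause in the product contributes $\cos2\gamma_f$.

A clause of class $l$ meets $A$ an odd number of times with probability $k_l|A|/n+O(n^{-2})$. Averaging over these independent clauses gives $\rho^{|A|}+o(1)$. Summing over $A$,

$$\mathbb E[J_eX_e]=\frac{2g_j}{\sqrt\alpha}\Big(\mathrm{Im}\,(\cos2\beta+\mathrm i\rho\sin2\beta)^{k_j}+o(1)\Big).$$

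Hence $\mathbb E\,\mathrm{val}(X)\to V$.

For two different clauses $e,f$, apply the same expansion to $\sigma^z_e\sigma^z_f$. Averaging over $J_e$ and $J_f$ makes every term $O(1/\alpha)$. If $e$ and $f$ are disjoint, the sum is the product of the two means above, up to $o(1/\alpha)$. They intersect with probability $O(1/n)$. Therefore $\mathbb EH(X)^2=m+\alpha n^2(V^2+o(1))$, and $m=o(\alpha n^2)$. ∎

Given a small $\theta>0$, choose $2\beta\in(0,\pi/2)$ with $\rho\tan2\beta=\tan\theta$. Then $\cos2\beta+\mathrm i\rho\sin2\beta$ has argument $\theta$ and modulus at least $\cos2\beta$. If $k\theta\equiv\pi/2\pmod{2\pi}$, it follows that

$$\mathrm{Im}\,(\cos2\beta+\mathrm i\rho\sin2\beta)^k\ge\exp\Big(-\frac{k\tan^2\theta}{2\rho^2}\Big).\tag{1}$$

*Proof of Theorem 1.4(a).* Take $2g_1=\sqrt{\log(k/30)/k}$, so that $\rho^2=30/k$. Take $\theta=\pi/(2k)$. Since $k^2\tan^2\theta\le2.47$, inequality (1) gives

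$$V^2\ge e^{-2.47/30}\,\frac{\log(k/30)}k>0.92\,\frac{\log(k/30)}k.\qquad∎$$

*Proof of Theorem 1.5(a).* Take $g_j=g/k_j$ with $g^2=(\log5)/2$, so that $\rho=5^{-L}$. Take $\theta=\pi/(2k_1)$. Then $k_j\theta=5^{j-1}\pi/2\equiv\pi/2\pmod{2\pi}$ for every $j$. Since $\tan\theta\le2/k_1$,

$$\frac{k_j\tan^2\theta}{2\rho^2}\le\frac{2\cdot5^{3L-1}}{k_1}=\frac15.$$

Hence $V\ge2ge^{-1/5}L>1.4L$. ∎

## 3 Sampling and decomposition claims

Let $\mathcal K_k$ be the convex hull of the functions

$$(i_1,\dots,i_k)\mapsto\prod_{\iota}y^{(\iota)}_{i_\iota},\qquad y^{(1)},\dots,y^{(k)}\in\{\pm1\}^n.$$

By multilinearity, it also contains these products for $y^{(\iota)}\in[-1,1]^n$. Write $\operatorname{avg}$ for the uniform average over $[n]^k$.

Cut each class into $K$ consecutive *blocks* of nearly equal size. A block $b$ in class $j$ has $|b|\le2\mu_j\alpha n/K$.

**Lemma 3.1.** *Fix $K$ and let $\alpha\ge3$. With probability $1-o(1)$ as $n\to\infty$, every block $b$, of arity $k$, and every $\psi\in\mathcal K_k$ satisfy*

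$$\text{(i)}\quad\Big|\sum_{e\in b}\psi(e)-|b|\operatorname{avg}\psi\Big|\le C(n\sqrt\alpha+\alpha),$$

$$\text{(ii)}\quad\sum_{e\in b}\psi(e)^2\le C\big(\alpha n\operatorname{avg}\psi^2+n\log^2\alpha\big).$$

*Here $C$ depends only on the arities and the $\mu_j$.*

The proof is in Appendix A. Call such a hypergraph *typical*. For any hypergraph, the expectation of $\max_xH(x)$ over the signs is at most $\sqrt{2mn\log2}$. So atypical hypergraphs contribute at most $o(1)$ to $\mathbb E\,\mathrm{val}$, and we may fix a typical one.

A random vector $Z$ is *$\lambda$-sub-Gaussian* if $\mathbb Ee^{\langle u,Z-\mathbb EZ\rangle}\le e^{\lambda\|u\|^2/2}$ for all $u$. The next lemma enforces this property by revealing a little information.

**Lemma 3.2.** *Let $Z$ be a finitely supported random vector, and let $\lambda>0$. There is a finitely supported $U$, coupled to $Z$, such that $U=\mathbb E[Z\mid U]$, the law of $Z$ given $U$ is $\lambda$-sub-Gaussian, and*

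$$I(Z;U)\le\frac{\mathbb E\|U-\mathbb EZ\|^2}{2\lambda}.$$

*Proof.* Put $\kappa(z,c)=e^{-\|z-c\|^2/(2\lambda)}$. For a probability measure $\pi$, let $N_\pi(z)=\int\kappa(z,c)\,d\pi(c)$.

Choose $\pi$ to maximize $\mathbb E\log N_\pi(Z)$. Projecting $c$ onto the convex hull of the support of $Z$ can only increase $\kappa$. So compactness and Carathéodory's theorem give a finitely supported maximizer.

Moving a little mass to any point $c$ shows that

$$\mathbb E\big[\kappa(Z,c)/N_\pi(Z)\big]\le1.\tag{2}$$

The $\pi$-average of the left side is one, so equality holds on the support of $\pi$. Define

$$\Pr(U=c\mid Z=z)=\pi(c)\kappa(z,c)/N_\pi(z).$$

Then $U$ has law $\pi$. Applying (2) at $c+\lambda u$ gives

$$\mathbb E\big[e^{\langle u,Z-c\rangle-\lambda\|u\|^2/2}\mid U=c\big]\le1.$$

Differentiating at $u=0$ gives $\mathbb E[Z\mid U]=U$, and the sub-Gaussian bound follows.

Finally, compare $\pi$ with the point mass at $\mathbb EZ$:

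$$I(Z;U)=\mathbb E\log\frac{\kappa(Z,U)}{N_\pi(Z)}\le\frac{\mathbb E\|Z-\mathbb EZ\|^2-\mathbb E\|Z-U\|^2}{2\lambda}=\frac{\mathbb E\|U-\mathbb EZ\|^2}{2\lambda}.\qquad∎$$

## 4 Martingales for streaming algorithms

Fix a typical hypergraph and the random bits of an $R$-pass algorithm with $S$ bits. Let $X$ be its output. The clauses of each class arrive in the order they were generated, which is a random order.

The run has $T=RLK$ *steps*. Step $s$ reads a block $b(s)$ of arity $k(s)$ and leaves the memory state $M_s$. Write $\phi(x)=(x_e)_e$, so that $H(x)=\langle J,\phi(x)\rangle$.

In Sections 4 and 5, $o(1)$ denotes a possibly random quantity whose expected absolute value tends to zero as $\alpha,n\to\infty$. All other parameters stay fixed, and the convergence is uniform over algorithms.

### 4.1 What is known about the signs

We define an enlarged transcript, starting with $\tau_0$ empty. At step $s$, apply Lemma 3.2 with $\lambda=2$ to the law of $J_{b(s)}$ given $(\tau_{s-1},M_s)$. Generate the resulting variable $U_s$ using fresh randomness, and set

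$$\tau_s=(\tau_{s-1},M_s,U_s),\qquad D_s=\mathbb E[J\mid\tau_s]-\mathbb E[J\mid\tau_{s-1}].$$

Let $\lambda_s=1$ in the first pass and $\lambda_s=2$ afterward.

**Lemma 4.1.** *The vector $D_s$ is supported on $b(s)$ and is $\lambda_s$-sub-Gaussian given $\tau_{s-1}$. Moreover,*

$$\sum_s\mathbb E\|D_s\|^2\le4TS,\qquad\mathbb EH(X)=\sum_s\mathbb E\langle D_s,\phi(X)\rangle.$$

*Proof.* The pair $(M_s,U_s)$ is generated from $\tau_{s-1}$ and $J_{b(s)}$ alone. By induction, the blocks are independent given $\tau_s$, and step $s$ changes only the law of block $b(s)$. Before this step, that law is either uniform or the $2$-sub-Gaussian law left by the previous visit. Jensen's inequality transfers the bound to $D_s$.

Let $\Sigma=\sum_s\mathbb E\|D_s\|^2=\mathbb E\|\mathbb E[J\mid\tau_T]\|^2$. Since the signs are independent, Pinsker's inequality gives $\Sigma\le2I(J;\tau_T)$. The chain rule, Lemma 3.2, and orthogonality of martingale increments give $I(J;\tau_T)\le TS+\Sigma/4$. Hence $\Sigma\le4TS$.

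The last identity holds because $X$ is determined by $\tau_T$ and $\mathbb EJ=0$. ∎

### 4.2 What is known about the output

Fix a large constant $\Lambda$. For $s=0,\dots,T$, apply Lemma 3.2 with $\lambda=\Lambda$ to the law of $X$ given $(\tau_s,z_{<s})$. Call the resulting variable $z_s$, again generated with fresh randomness.

Let $\mathcal G_s=\sigma(\tau_s,z_{\le s})$. Then $z_s=\mathbb E[X\mid\mathcal G_s]$ is a martingale, and $X$ is $\Lambda$-sub-Gaussian given $\mathcal G_s$. Define

$$v_s=\min_{s'\le s}\big(1-\|z_{s'}\|^2/n\big),\qquad\eta(v)=\frac v4\log\frac{30}v.$$

The function $\eta$ is increasing and concave on $[0,1]$. Let $\tilde h_s$ be the entropy of the conditional law of $X$ given $\mathcal G_s$. Let $h_s$ be the sum of the entropies of its $n$ marginals.

**Lemma 4.2.** *The following hold.*

*(i) $I(\tau_s;z_{<s}\mid\tau_{s-1})\le n/(2\Lambda)$.*

*(ii) Each of $\|z_s\|^2/n$, $\langle z_s,X\rangle/n$, and $\langle z_s,z_{s+1}\rangle/n$ (for $s<T$) equals $1-v_s+o(1)$.*

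*(iii) $\tilde h_s\le h_s\le n(\eta(v_s)+o(1))$.*

*Proof.* (i) Given $(X,\tau_{s'},z_{<s'})$, the variable $z_{s'}$ is independent of the later transcript. Data processing and the chain rule give

$$I(\tau_s;z_{<s}\mid\tau_{s-1})\le I(X;z_{<s}\mid\tau_{s-1})\le\sum_{s'<s}I(X;z_{s'}\mid\tau_{s'},z_{<s'}).$$

By Lemma 3.2, the last sum is at most $1/(2\Lambda)$ times a sum of squared increments of a martingale in $[-1,1]^n$. It is therefore at most $n/(2\Lambda)$.

(ii) Sub-Gaussianity and Jensen's inequality give

$$\mathbb E\langle z_{s+1}-z_s,z_s\rangle^2\le\mathbb E\langle X-z_s,z_s\rangle^2\le\Lambda n.$$

In particular, $\|z_{s+1}\|^2\ge\|z_s\|^2-o(n)$. All three claims follow, since $T$ is fixed.

(iii) Use $p\log(1/p)\le1-p$ and the same inequality for $1-p$. They show that the entropy of a $p$-biased bit is at most $p(1-p)\log\frac{e^2}{p(1-p)}$. So a sign with mean $z$ has entropy at most $\eta(1-z^2)$. Now apply concavity and (ii). ∎

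### 4.3 Discarding high-order terms

For $e=(i_1,\dots,i_k)$, expand $x_e$ around a point $y$ and keep the terms of order at most $r$:

$$\Pi_r(y,x)_e=\sum_{A\subseteq[k],\,|A|\le r}\ \prod_{\iota\in A}(x-y)_{i_\iota}\prod_{\iota\notin A}y_{i_\iota}.$$

The next lemma is the only place where the memory bound is needed.

**Lemma 4.3.** *Suppose $\alpha\le n^{(r+1)/2}$ and $S\le\delta m/\log^2\alpha$. Then*

$$\mathbb EH(X)\le\sum_s\mathbb E\langle D_s,\Pi_r(z_s,X)\rangle+C\sqrt\delta\,n\sqrt\alpha,$$

*where $C$ depends on the model and on $r,T,\Lambda$, but not on $\delta$.*

*Proof.* Let $\psi_s=\mathbb E[\phi(X)-\Pi_r(z_s,X)\mid\mathcal G_s]$, viewed as a function on $[n]^{k(s)}$. It is a bounded multiple of an element of $\mathcal K_{k(s)}$.

Let $X'$ be a conditionally independent copy of $X$. The term of $\psi_s$ indexed by $A$ has average square at most

$$\mathbb E\Big[\big(\langle X-z_s,X'-z_s\rangle/n\big)^{|A|}\,\Big|\,\mathcal G_s\Big]\le Cn^{-|A|/2}.$$

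Indeed, given $X'$, the inner product is centered and $4\Lambda n$-sub-Gaussian. Only sets with $|A|>r$ occur, so $\operatorname{avg}\psi_s^2\le Cn^{-(r+1)/2}\le C/\alpha$.

Lemma 3.1(ii) now gives $\sum_{e\in b(s)}\psi_s(e)^2\le Cn\log^2\alpha$. Since $D_s$ is $\mathcal G_s$-measurable, Cauchy–Schwarz and Lemma 4.1 bound the discarded terms by $C\sqrt{Sn\log^2\alpha}$. ∎

### 4.4 Bounding one step

The vector $z_s$ may carry much information about the signs. We replace it by an unbiased estimate that carries little. Given $(\mathcal G_s,X)$, draw $t$ independent vectors $Y^1,\dots,Y^t\in\{\pm1\}^n$, each with independent coordinates and mean $z_s$. Let $\hat z_s$ be their average.

By independence and Lemma 4.2(ii),

$$\begin{aligned}\|\hat z_s\|^2/n&=1-v_s+v_s/t+o(1),\\ \langle\hat z_s,X\rangle/n&=1-v_s+o(1),\\ \langle\hat z_s,z_{s-1}\rangle/n&=1-v_{s-1}+o(1).\end{aligned}\tag{3}$$

**Lemma 4.4.** *Let $F\in\mathbb R^{b(s)}$ be a function of $\mathcal G_{s-1}$, $X$, and $Y^1,\dots,Y^t$. Let $\omega\in(0,\omega_{\max}]$ be $\mathcal G_{s-1}$-measurable. With $\Psi_s=th_s+\tilde h_s$,*

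$$\mathbb E\langle D_s,F\rangle\le\mathbb E\Big[\frac{\lambda_s\|F\|^2}{2\omega}+\omega(\Psi_{s-1}-\Psi_s)\Big]+\frac{\omega_{\max}n}{2\Lambda}.$$

*If $F$ does not depend on $X$, we may take $\Psi_s=th_s$. The value $t=0$ is allowed.*

*Proof.* Condition on $\mathcal G_{s-1}$, and let $P$ be the law of $(\tau_s,X,Y)$. Let $Q$ be the law under which these three variables are independent, with the following marginals:

- $\tau_s$ has its law given $\tau_{s-1}$;
- $X$ has its law given $\mathcal G_{s-1}$;
- the coordinates of the $Y$'s are independent, with means given by $z_{s-1}$.

Lemma 4.1 gives

$$\mathbb E_Q\exp\Big(\frac{\langle D_s,F\rangle}\omega-\frac{\lambda_s\|F\|^2}{2\omega^2}\Big)\le1.$$

By the Gibbs variational inequality,

$$\mathbb E_P\Big[\langle D_s,F\rangle-\frac{\lambda_s\|F\|^2}{2\omega}\Big]\le\omega\,\mathrm{KL}(P\|Q).$$

Split the divergence by the chain rule. The term for $\tau_s$ is nonnegative and has overall mean $I(\tau_s;z_{<s}\mid\tau_{s-1})\le n/(2\Lambda)$. The term for $X$ is at most $\tilde h_{s-1}-\mathbb E[\tilde h_s\mid\mathcal G_{s-1}]$.

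By convexity, the term for $Y$ is at most $t$ times the expected divergence between the product laws with means $z_s$ and $z_{s-1}$. Since $z_s$ is a martingale, this bound equals $t(h_{s-1}-\mathbb E[h_s\mid\mathcal G_{s-1}])$.

Take expectations to finish. If $F$ does not depend on $X$, omit $X$ from both laws. ∎

## 5 Choosing the weights

It remains to choose $F$ and $\omega$ in Lemma 4.4. In both proofs we first fix $t$, then take $K$ large, then $\Lambda$ large, then $\delta$ small, and finally $\alpha_0,n_0$ large.

### 5.1 One pass on Max-$k$XOR

Define

$$w(v)=kv(1-v)^{k-1},\qquad W(v)=\max_{v\le v'\le1}w(v'),\qquad\Gamma^2=2\int_0^1W(v)\eta'(v)\,dv.$$

**Proposition 5.1.** *For every $k\ge2$ and $\epsilon'>0$, there are $\delta,\alpha_0,n_0$ such that the algorithms of Theorem 1.4(b) satisfy $\mathbb E\,\mathrm{val}\le\Gamma+\epsilon'$.*

*Proof.* Apply Lemma 4.3 with $r=1$. The variables in a clause are distinct, so

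$$\mathbb E[\Pi_1(z_s,X)\mid\mathcal G_s]=\phi(z_s)=\mathbb E[\phi(\hat z_s)\mid\mathcal G_s].$$

Write $\phi(\hat z_s)=F_s+\phi(z_{s-1})$ on the block $b(s)$. Lemma 4.4, with no samples and $\omega=\sqrt{\alpha\Lambda}$, gives

$$\mathbb E\langle D_s,\phi(z_{s-1})\rangle\le n\sqrt{\alpha/\Lambda}.$$

For $F_s$, expand the square and apply Lemma 3.1(i) and (3):

$$\|F_s\|^2=|b(s)|\Big[(1-v_s+v_s/t)^k-(1-v_{s-1})^k+o(1)\Big].$$

Replacing $v_s$ by $v_{s-1}$ costs at most $k(v_{s-1}-v_s)$ inside the brackets. Taylor's theorem then gives

$$t\|F_s\|^2\le|b(s)|\Big[w(v_{s-1})+k^2/t+tk(v_{s-1}-v_s)+o(1)\Big].$$

Fix $\epsilon>0$, and apply Lemma 4.4 with $\Psi_s=th_s$ and

$$\omega_s=\frac{\sqrt\alpha\,(W(v_{s-1})+\epsilon)}{t\Gamma}.$$

Here $\lambda_s=1$. The block sizes sum to $\alpha n$, each is at most $2\alpha n/K$, and the decrements of $v_s$ sum to at most one. Therefore

$$\sum_s\frac{\|F_s\|^2}{2\omega_s}\le n\sqrt\alpha\,\frac\Gamma2\Big(1+\frac{k^2}{t\epsilon}+\frac{2tk}{K\epsilon}+o(1)\Big).$$

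For the entropy terms, put $v_{-1}=1$, so that $W(v_{-1})=0$. The sequence $W(v_s)$ is nondecreasing. Summation by parts and Lemma 4.2(iii) give

$$\begin{aligned}\sum_{s=1}^TW(v_{s-1})(h_{s-1}-h_s)&\le\sum_{s=0}^{T-1}\big(W(v_s)-W(v_{s-1})\big)h_s\\&\le n\Big(\int_0^1\eta(v)\,(-W'(v))\,dv+o(1)\Big)\\&=n\big(\Gamma^2/2+o(1)\big).\end{aligned}$$

Since $h_0\le n$, it follows that

$$\sum_s\omega_st(h_{s-1}-h_s)\le n\sqrt\alpha\,\big(\Gamma/2+\epsilon/\Gamma+o(1)\big).$$

The two main terms add to $\Gamma n\sqrt\alpha$. Taking $\epsilon$ small, $t$ large, and the other parameters in the stated order makes the total error at most $\epsilon'n\sqrt\alpha$. ∎

*Proof of Theorem 1.4(b).* Let $w_*=(1-1/k)^{k-1}$. Then $W=w_*$ on $[0,1/k]$ and $W=w$ on $[1/k,1]$. On the second interval, $\eta'\le\frac14\log(30k)$ and

$$\int_{1/k}^1w(v)\,dv=\frac{(1-1/k)^k}k+\frac{(1-1/k)^{k+1}}{k+1}\le\frac{2w_*}k.$$

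Also $\eta(1/k)=\log(30k)/(4k)$. Hence $\Gamma^2\le\frac32w_*\log(30k)/k$. For $k\ge10^6$ we have $w_*<0.368$, so $\frac32w_*<0.555$. ∎

At $k=10^6$, we have $0.92\log(k/30)>9.58$ and $0.555\log(30k)<9.56$. The difference increases with $k$, which verifies the comparison after Theorem 1.4.

### 5.2 Many passes on mixed arities

*Proof of Theorem 1.5(b).* Take $r=2d$ and $t=2$, and let $F_s=\Pi_r(\hat z_s,X)$ on the block $b(s)$. By multilinearity, $\mathbb E[F_s\mid\mathcal G_s,X]=\Pi_r(z_s,X)$. By Lemma 4.3, it suffices to bound $\sum_s\mathbb E\langle D_s,F_s\rangle$.

**Size of $F_s$.** Write $k=k(s)$ and $v=v_s$. By (3), up to $o(1)$,

$$\frac{\|X-\hat z_s\|^2}n=\frac{3v}2,\qquad\frac{\langle X-\hat z_s,\hat z_s\rangle}n=-\frac v2,\qquad\frac{\|\hat z_s\|^2}n=1-\frac v2.$$

Expand $F_s^2$ over pairs $A,A'$. The average of each term is a product of these three quantities, with exponents $|A\cap A'|$, $|A\triangle A'|$, and $k-|A\cup A'|$. At most $\binom kp3^p$ pairs have $|A\cup A'|=p$. Thus, up to $o(1)$,

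$$\begin{aligned}\operatorname{avg}F_s^2&\le\sum_{p\le2r}\binom kp3^p(3v/2)^p(1-v/2)^{k-p}\\&\le e^{-kv/2}\sum_{p\le2r}\frac{(9kv)^p}{p!}\le Be^{-kv/4},\end{aligned}$$

where $B=36^{2r}$. Lemma 3.1(i) gives $\|F_s\|^2\le|b(s)|(Be^{-kv/4}+o(1))$.

**Levels.** The *level* $a_s$ is the largest integer $a\in[0,4L]$ with $v_{s-1}\le5^{-a}$. It is $\mathcal G_{s-1}$-measurable and nondecreasing. Put $u_s=k(s)5^{-a_s}$, which lies in $2\cdot5^{\mathbb Z}$.

Call $s$ a *jump* if $a_s<4L$ and $v_s\le5^{-a_s-1}$. There are at most $4L$ jumps. At any other step, either $k(s)v_s>u_s/5$, or $a_s=4L$ and $u_s\le1$. Hence

$$\|F_s\|^2\le B|b(s)|\big(2e^{-u_s/20}+\mathbf 1_{\{s\text{ is a jump}\}}+o(1)\big).\tag{4}$$

Let $f(u)=\sqrt u\,e^{-u/40}$, and apply Lemma 4.4 with

$$\omega_s=5^{a_s}f(u_s)\sqrt{B\alpha/L}.$$

The ratio $\omega_s/\sqrt\alpha$ lies between positive constants independent of $K$ and $\Lambda$. So the jumps contribute $O(n\sqrt\alpha/K)$. The last terms of Lemma 4.4 contribute $O(Tn\sqrt\alpha/\Lambda)$.

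**Runs.** A *run* is a maximal interval of steps within one pass that have the same arity and level. Consider a run with arity $k$, level $a$, and $u=k5^{-a}$. The weight $\omega_s$ is constant on it.

The run reads at most $k\alpha n=5^au\alpha n$ clauses. Since $\lambda_s\le2$, the first term of (4) contributes at most

$$2\sqrt{BL}\,f(u)\,n\sqrt\alpha.$$

The entropy terms telescope over the run. They are at most $\omega_s$ times the value of $\Psi$ just before the run, which is at most $3n(\eta(5^{-a})+o(1))$. Since $\eta(5^{-a})\le2.5L\cdot5^{-a}$, they contribute at most

$$\big(7.5\sqrt{BL}\,f(u)+o(1)\big)n\sqrt\alpha.$$

Within a pass, the arity never increases and the level never decreases. So $u$ strictly decreases from one run to the next, and each value of $u$ occurs at most once per pass. Finally, $\sum_{u\in2\cdot5^{\mathbb Z}}f(u)<8$.

All runs together contribute at most $(80R\sqrt{BL}+o(1))n\sqrt\alpha$. Since $\sqrt B=36^{2d}$, choosing the parameters in the stated order proves the theorem. ∎

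## 6 Local algorithms for mixed arities

*Proof of Theorem 1.6.* Here $\alpha$ is fixed, and $o(\cdot)$ refers to $n\to\infty$. Constants in $O(\cdot)$ may depend on $L$ but not on $\alpha$, while $C$ is absolute.

Call a clause *good* if its neighborhood of radius $R+2$ is a hypertree. With high probability, all but $o(n)$ clauses are good, and only $o(n^2)$ pairs of variables are within distance $2R$. Fix a typical hypergraph with these properties, taking $K=1$.

Let $\mathcal B_\ell(i)$ be generated by the labels and signs visible to an algorithm of radius $\ell$ at $i$. Put $z_i^\ell=\mathbb E[X_i\mid\mathcal B_\ell(i)]$. Then $z^R=X$ and $\mathbb EH(z^0)=0$. We bound each of the $R$ increments $\mathbb E[H(z^\ell)-H(z^{\ell-1})]$. Fix $\ell$ and write $z=z^{\ell-1}$.

**Linearizing an increment.** For a good clause $e$, let $\mathcal A_e$ be generated by $J_e$ and by $\mathcal B_{\ell-1}(i)$ for all $i\in e$. For $i\in e$, we have $\mathcal A_e\subseteq\mathcal B_\ell(i)$. The remaining labels and signs in $\mathcal B_\ell(i)$ lie in the branch of $i$ away from $e$.

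So the variables $(z_i^\ell)_{i\in e}$ are independent given $\mathcal A_e$. Their conditional means are $z_i+\Delta_{i,e}$, where $\Delta_{i,e}=\mathbb E[X_i-z_i\mid\mathcal A_e]$.

Given $\mathcal B_{\ell-1}(i)$, the algebras $\mathcal A_e$ for different good clauses $e\ni i$ are independent. Thus the $\Delta_{i,e}$ are projections of $X_i-z_i$ onto orthogonal subspaces, and $\sum_{e\ni i}\mathbb E\Delta_{i,e}^2\le1$.

Expanding $\prod_{i\in e}(z_i+\Delta_{i,e})$ to first order leaves an error of at most $k_L\sum_{i\in e}\Delta_{i,e}^2$. Summing over clauses gives

$$\mathbb E[H(z^\ell)-H(z)]\le\sum_i\mathbb E[(X_i-z_i)G_i]+O(n),\tag{5}$$

where $G_i=\sum_{\text{good }e\ni i}J_ez_{e\setminus i}$.

**Bounding one variable.** Condition on $\mathcal B_{\ell-1}(i)$. Then $G_i$ is a sum of independent terms bounded by one. Its variance is at most

$$V_i=\sum_{e\ni i}\mathbb E\big[z_{e\setminus i}^2\mid\mathcal B_{\ell-1}(i)\big].$$

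The variable $X_i-z_i$ is centered, is bounded by two, and has mean absolute value $p_i=1-z_i^2$. Let $\tilde G_i$ be the centered version of $G_i$. For every $\zeta\ge0$, the conditional expectation of $(X_i-z_i)G_i$ is at most

$$\zeta p_i+2\,\mathbb E\big[(|\tilde G_i|-\zeta)_+\mid\mathcal B_{\ell-1}(i)\big].$$

Bernstein's inequality gives $|\tilde G_i|\le\sqrt{2V_iy}+2y$ except with conditional probability $2e^{-y}$. If $p_i>0$, take $\zeta=\sqrt{2V_iy}+2y$ at $y=\log(e/p_i)$ and integrate the tail. We obtain

$$\mathbb E[(X_i-z_i)G_i\mid\mathcal B_{\ell-1}(i)]\le C\big(\sqrt{V_i}\,\chi(p_i)+1\big),\tag{6}$$

where $\chi(p)=p\sqrt{\log(e/p)}$. The bound is trivial if $p_i=0$. The function $\chi$ is concave and at most one on $[0,1]$.

**Averaging over variables.** Let $p=\frac1n\sum_i\mathbb Ep_i$ and

$$\bar V=\alpha\sum_jk_j^2(1-p)^{k_j-1}.$$

Apply Lemma 3.1(i) with an arbitrary sign vector in one position and $(z_i^2)_i$ in all other positions. Summing over positions and classes, and then choosing the worst sign vector, gives

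$$\sum_i\Big|\sum_{e\ni i}z_{e\setminus i}^2-\alpha\sum_jk_j^2\big(\|z\|^2/n\big)^{k_j-1}\Big|=O(n\sqrt\alpha).$$

Coordinates of $z$ at distance more than $2R$ are independent, so $\|z\|^2/n=1-p+o(1)$ in mean square. Jensen's inequality then gives $\sum_i\mathbb E|V_i-\bar V|=O(n\sqrt\alpha)$.

Use $\sqrt{V_i}\le\sqrt{\bar V}+\sqrt{|V_i-\bar V|}$ and concavity of $\chi$ in (5) and (6). This yields

$$\mathbb E[H(z^\ell)-H(z)]\le Cn\sqrt{\bar V}\,\chi(p)+O(n\alpha^{1/4}).$$

The arities form a geometric progression, so

$$\begin{aligned}\bar V\chi(p)^2&\le\alpha\log(e/p)\sum_j(k_jp)^2e^{-k_jp/2}\\&\le C\alpha\log(e/p)\min\{1,(k_Lp)^2\}\\&\le C\alpha\log(ek_L).\end{aligned}$$

Since $\log k_L\le7L$, each increment is at most $Cn\sqrt{\alpha L}+O(n\alpha^{1/4})$. Sum over $\ell$ and take $\alpha$ large. ∎

## 7 Open questions

The first challenge is to reduce the arity in Theorem 1.4. Our entropy bound loses a constant factor. An exact one-pass analysis might establish the separation at the small arities studied in [MH21].

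Theorem 1.5 uses a sorted stream and arity-dependent angles. We do not know whether an unbounded ratio is possible in random order, or for the QAOA with a single phase angle. We also do not know whether the QAOA can have an exponential memory advantage on random CSPs.

Finally, shallow circuits are subject to the overlap gap barrier used in [CHM23]. Can a quantum streaming algorithm with $O(n)$ qubits and a few passes exceed that barrier for a fixed predicate at large density?

## References

- [AGL25] E. Anschuetz, D. Gamarnik, J. Lu. Spin glass transitions obstruct decoded quantum interferometry. arXiv:2509.14509.
- [AKF+26] A. Apte, A. Khan, E. Farhi, K. Marwaha, S. Boulebnane, R. Shaydulin. Provable classical and quantum local algorithms for Max-$k$-Cut and quantum advantage at moderate girth. arXiv:2609.39042.
- [AMS21] A. El Alaoui, A. Montanari, M. Sellke. Local algorithms for Maximum Cut and Minimum Bisection on locally treelike regular graphs of large degree. arXiv:2111.06813.
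- [Aus17] T. Austin. Measure concentration and the weak Pinsker property. arXiv:1705.00302.
- [BDJ26] A. Bouland, M. Ding, S. Jain. Exponential quantum space advantage in random data streams. arXiv:2610.03645.
- [Ber71] T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.
- [BM21] B. Barak, K. Marwaha. Classical algorithms and quantum limitations for maximum cut on high-girth graphs. arXiv:2106.05900.
- [BMO+15] B. Barak et al. Beating the random assignment on constraint satisfaction problems of bounded degree. arXiv:1505.03424.
- [Bou14] J. Bourgain. An improved estimate in the restricted isometry problem. *Geometric Aspects of Functional Analysis*, 2014.
- [CHM23] A. Chen, N. Huang, K. Marwaha. Local algorithms and the failure of log-depth quantum advantage on sparse random CSPs. arXiv:2310.01563.
- [EM21] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709.
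- [FGG14] E. Farhi, J. Goldstone, S. Gutmann. A quantum approximate optimization algorithm. arXiv:1411.4028.
- [FMW26] Y. Fei, D. Minzer, S. Wang. Near-optimal space lower bounds for streaming CSPs. arXiv:2604.01400.
- [Has19] M. Hastings. Classical and quantum bounded depth approximation algorithms. arXiv:1905.07047.
- [HR15] I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. arXiv:1507.01768.
- [KPV23] J. Kallaugher, O. Parekh, N. Voronova. Exponential quantum space advantage for approximating Maximum Directed Cut in the streaming model. arXiv:2311.14123.
- [MH21] K. Marwaha, S. Hadfield. Bounds on approximating Max $k$XOR with quantum and classical local algorithms. arXiv:2109.10833.
- [WuY26] K. Wu, G. Yang. Exponential quantum advantages for decoded quantum interferometry in the streaming setting. arXiv:2610.01902.
- [WY26] H. Wang, G. Yang. Exponential quantum space advantage for approximating Max-$k$SAT in the streaming setting. arXiv:2606.05366.
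- [XR17] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. arXiv:1705.07809.
- [ZZN+26] H. Zhao et al. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639.

## Appendix A. Proof of the sampling lemma

Fix a block $b$ of arity $k$. Let $P$ be the uniform law on tuples of distinct variables. It is within $O(1/n)$ of the uniform law on $[n]^k$ in total variation. For large $n$, its density with respect to that law is at most two. The set $\mathcal K_k$ is generated by at most $2^{kn}$ functions with values in $\{\pm1\}$.

**Part (i).** By Hoeffding's inequality and a union bound, every generator satisfies

$$\Big|\sum_{e\in b}\psi(e)-|b|\,\mathbb E_P\psi\Big|\le C\sqrt{|b|n},$$

except with probability $e^{-n}$. The bound extends to the convex hull. Replacing $\mathbb E_P$ by $\operatorname{avg}$ costs $O(|b|/n)=O(\alpha)$.

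**Part (ii).** Let $\epsilon$ range over the powers of two in $[\alpha^{-1/2}/2,1]$, and put $\ell=\lceil2\epsilon^{-2}\log(8\alpha)\rceil$. There are at most $2^{kn\ell}$ averages $g$ of $\ell$ generators.

For each such $g$, the count $N=\#\{e\in b:|g(e)|>2\epsilon\}$ is binomial, so $\mathbb Ee^N\le e^{2\mathbb EN}$. Markov's inequality and a union bound show that, with probability $1-o(1)$, all $\epsilon$ and $g$ satisfy

$$\#\{e\in b:|g(e)|>2\epsilon\}\le2|b|\,P(|g|>2\epsilon)+2kn\ell.\tag{7}$$

Now take any $\psi\in\mathcal K_k$, and draw $\ell$ generators independently from a convex representation of $\psi$. At each tuple, their average differs from $\psi$ by more than $\epsilon$ with probability at most $2e^{-\ell\epsilon^2/2}\le1/(4\alpha)$.

By Markov's inequality, some average $g$ has an exceptional set of measure at most $1/\alpha$ under both $P$ and the empirical law of $b$. Applying (7) to this $g$ gives

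$$\#\{e\in b:|\psi(e)|>3\epsilon\}\le2|b|\,P(|\psi|>\epsilon)+3|b|/\alpha+2kn\ell.$$

Multiply by $\epsilon^2$ and sum over the $O(\log\alpha)$ scales. The first terms sum to $O(|b|\,\mathbb E_P\psi^2)$, and the others to $O(n\log^2\alpha)$. Values below the smallest scale contribute $O(|b|/\alpha)=O(n)$ to $\sum_{e\in b}\psi(e)^2$. This proves (ii). A union bound over the $LK$ blocks completes the proof. ∎
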